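# GLOBAL MINIMA AND CONVEX CHARTS FOR NONCONVEX FUNCTIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz function, bounded below on a manifold of dimension at least two, is considered. The least number of charts that make it strongly convex and cover almost all of its noncritical set, without leaving that set, is shown to equal the largest number of noncritical points whose descent paths in that set cannot meet. In particular, a smooth function with finitely many critical points on a compact manifold is strongly convex in one chart of full measure if and only if it has only one local minimizer. Then, for semiconvex programs with a connected feasible set, compact sublevel sets and a constraint qualification, convexifiability near the Karush–Kuhn–Tucker points is shown to imply global convexifiability, provided that these points are strict local minimizers.

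*Key words and phrases.* Riemannian manifolds, global optimality, hidden convexity, Clarke subdifferential, Lagrange multipliers.

## 1. Introduction

Convexity is the usual reason why a local minimizer is global. Many nonconvex problems have the same property, although they have saddle points and local maxima. The minimization of a Rayleigh quotient is the classical example. It is natural to ask whether convexity, in some disguise, is present in all such cases.

Riemannian geometry offers one disguise, since a nonconvex function may be convex along the geodesics of a suitable metric. Deciding whether such a metric exists is an old problem; see [17] and [19, Problem 1.1]. A more restrictive disguise is a change of variables, known as hidden convexity [7]. Hosseini [11] approached global optimality through first order conditions. She proved a multiplier rule for locally Lipschitz functions on manifolds, and deduced level set conditions for global minima of the kind studied in [10]. Such conditions certify a global minimum, but they do not describe the problems in which local information suffices.

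Some converse results are known. Functions with a single critical point were studied in [15], and proper functions of this kind were reduced to quadratics by homeomorphisms in [8, 13]. Boumal, Criscitiello and Rebjock [4] proved that a smooth, globally Polyak–Łojasiewicz function on a complete contractible manifold is geodesically convex in some complete metric. Sontag [16] extended this to more general gradient inequalities. Wang and Ye [19] showed that a smooth function which is geodesically convex near its critical points is convex for some affine connection, not necessarily a Riemannian one. In all these results every critical point is a local minimizer. They therefore exclude saddle points, as well as all nonconstant smooth functions on compact connected manifolds.

This paper gives a converse that allows for such points. Theorem 3.1 is a min–max formula for the number of convex charts needed to cover almost all of the noncritical set of a locally Lipschitz function $f$ that is bounded below. Nothing is assumed about the minimizers, which may be degenerate, nonisolated or absent. The formula also shows that geodesic convexity never needs fewer pieces than strong convexity on a Euclidean ball. In dimension $n\ge2$, it has the following consequences (Theorem 3.2 and Corollary 3.3).

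- For a smooth function with finitely many critical points on a compact manifold, the number of charts needed is the number of local minimizers.
- Let $f$ be semialgebraic, locally Lipschitz and bounded below, with critical set of codimension at least two. Then $f$ is strongly convex in one chart of full measure if and only if its strict sublevel sets are connected.

We then determine when no null set has to be discarded in the problem

$$\min f(x)\quad\text{subject to}\quad x\in C=\{x\in M:\ g_i(x)\le0,\ i=1,\dots,m\}. \tag{1}$$

Here the data are semiconvex, $C$ is connected, the sublevel sets of $f$ in $C$ are compact, and a constraint qualification holds. For problems with a unique solution, Theorem 3.6 shows that hidden convexity is decided locally at the Karush–Kuhn–Tucker (KKT) points. For smooth data with nondegenerate solutions, it follows that the multiplier rule is sufficient for global optimality exactly when (1) is a convex program in suitable coordinates. Martin [14] characterized this sufficiency by invexity inequalities, which do not provide coordinates.

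These are existence theorems, and no bound on the cost of computing a chart is claimed. The enlargement of a cell until it is dense is a classical idea in topology [6]. Here it has to be compatible with $f$ and with the measure.

## 2. Preliminaries

Let $M$ be a nonempty second countable Riemannian manifold without boundary, of dimension $n\ge2$. It need not be complete or connected, so the interior of a feasible set is allowed. Smooth means $C^\infty$. We write $B_r$ for the open ball of radius $r$ about $0\in\mathbb R^n$, and $B=B_1$.

The Clarke subdifferential $\partial f$ of a locally Lipschitz function is upper semicontinuous, with nonempty compact convex values; see [5, 12]. A point $x$ is *critical* if $0\in\partial f(x)$. In a chart we use the Euclidean subdifferential of the local representative.

**Definition 2.1** (Convex charts and pieces). *A convex chart for $f$ is a locally bi-Lipschitz homeomorphism $\Phi$ of $B$ onto an open subset of $M$ such that $f\circ\Phi$ is smooth and $D^2(f\circ\Phi)\ge\varepsilon I$ for some $\varepsilon>0$. A convex piece is a set $U$ in which any two points are joined by a continuous path $c:[0,1]\to U$ with $f\circ c$ convex.*

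The second notion is a form of arcwise convexity; compare [2]. It includes the images of convex charts. It also includes, for any metric, a geodesically convex set on which $f$ is geodesically convex.

**Definition 2.2** (Descent number). *For $x,z$ in an open set $\Omega$, write $x\succ z$ if $f$ strictly decreases along some continuous path in $\Omega$ from $x$ to $z$. Put $D(x)=\{z:x\succ z\}$. The descent number $\nu(f,\Omega)$ is the supremum of all $k$ for which there are $x_1,\dots,x_k\in\Omega$ with $D(x_1),\dots,D(x_k)$ pairwise disjoint.*

Our first lemma removes nonsmoothness. It uses smoothing along a vector field, as in [20].

**Lemma 2.3.** *Let $f$ be locally Lipschitz without critical points on $\Omega$. There is a locally bi-Lipschitz homeomorphism $H$ of $\Omega$ such that $f\circ H$ is smooth and has no critical points. If $f$ is $C^r$, $1\le r\le\infty$, then $H$ is a $C^r$ diffeomorphism.*

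*Proof.* Separation and a partition of unity give a smooth field $Y$ with $\langle\xi,Y(x)\rangle>0$ for all $\xi\in\partial f(x)$. After multiplication by a positive function, its flow $\phi_t$ is complete. The slopes of $f$ along the orbits are locally bounded below by positive constants. Put

$$\eta(x)=\min\{f(\phi_1x)-f(x),\ f(x)-f(\phi_{-1}x)\}>0.$$

Take a locally finite partition of unity $\chi_j$ with compact supports in flow boxes of $Y$. Mollification in these boxes gives smooth functions $u_j$, arbitrarily close to $f$ on $\operatorname{supp}\chi_j$, with $Yu_j\ge c_j$ there for fixed constants $c_j>0$. For $u=\sum\chi_ju_j$ we have

$$Yu=\sum\chi_jYu_j+\sum(Y\chi_j)(u_j-f).$$

Thus sufficiently close approximations give $Yu>0$ and $|u-f|<\eta$.

There is a unique $t(x)\in(-1,1)$ with $f(\phi_{t(x)}x)=u(x)$. Set $H(x)=\phi_{t(x)}x$. On each orbit, $H$ is continuous and strictly increasing, and it changes time by less than one. Hence it is bijective. Its inverse is obtained by solving $u(\phi_tx)=f(x)$. The lower bounds on the slopes show that both solutions are locally Lipschitz in $x$. The last assertion follows from the implicit function theorem. □

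Suppose that $f$ is smooth without critical points. A *box* is a coordinate cube with coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $f=s$. An *arc* is a smooth curve $c$ with $f(c(s))=s$.

**Lemma 2.4.** *Let $f$ be smooth without critical points on $\Omega$.*

*(a) The relation $\succ$ is transitive and open in $\Omega\times\Omega$, and every $D(x)$ is nonempty.*

*(b) The set $D(x)$ does not change as $x$ moves along a path in a level set.*

*(c) If $x\succ z$, then $z$ and $x$ are joined by an arc which agrees near its ends with any prescribed arcs through these points.*

*Proof.* In a box, every point descends to every lower point along a segment. Replacing the initial and final parts of a descent path by such segments proves (a) and (b). For (c), divide a descent path into finitely many parts, each lying in a box, and choose arcs through the division points. In each box, interpolate smoothly between the two corresponding functions $y(s)$. □

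The next lemma supplies the convex functions in our charts.

**Lemma 2.5.** *Let $b:\mathbb R^{n-1}\to(0,\infty]$ be lower semicontinuous. There is a diffeomorphism*

$$\Theta:B\to\{(y,s):0<s<b(y)\}$$

*whose last component $F$ satisfies $D^2F\ge\varepsilon I$ for some $\varepsilon>0$.*

*Proof.* Fix $e\in S=\partial B$. Since $b$ has a positive lower bound on each bounded set, there are $\varepsilon>0$ and a diffeomorphism $\theta:\mathbb R^{n-1}\to S\setminus\{e\}$ with $\varepsilon|\theta(y)-e|^2\le b(y)$. Indeed, one composes inverse stereographic projection with a radial diffeomorphism of sufficiently rapid growth. Define

$$\beta(e)=0,\qquad \beta(\theta(y))=b(y)-\varepsilon|\theta(y)-e|^2.$$

This function is nonnegative and lower semicontinuous on $S$. Hence it is the limit of an increasing sequence of continuous functions $\beta_j\ge0$.

We construct smooth convex functions $F_j\ge0$ on $\mathbb R^n$, vanishing where $|x|\le1-1/j$, such that

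$$\beta_j-1/j\le F_1+\dots+F_j\le\beta_j\quad\text{on }S. \tag{2}$$

Let $\chi\ge0$ be a smooth convex function on $\mathbb R$ that vanishes exactly on $(-\infty,0]$. Given $F_1,\dots,F_{j-1}$, put $w=\beta_j-\sum_{l<j}F_l\ge0$ on $S$, and set

$$F_j(x)=\frac{\int_S\chi(\langle x,\omega\rangle-1+\delta)\,\big(w(\omega)-\frac1{2j}\big)_+\,d\omega}{\int_S\chi(\langle e,\omega\rangle-1+\delta)\,d\omega}.$$

For $x\in S$, this is an average of $(w-\frac1{2j})_+$ over a small cap about $x$. Uniform continuity of $w$ gives (2) when $\delta\le1/j$ is small enough.

The function $F=\varepsilon|x-e|^2+\sum_jF_j$ is convex and lower semicontinuous on $\overline B$. The sum is locally finite in $B$, so $F$ is smooth there and $D^2F\ge2\varepsilon I$. Moreover, $F(e)=0$ and $F(\theta(y))=b(y)$.

Use the coordinates $x=e+t(\theta(y)-e)$, $0<t<1$, on $B$. By convexity and lower semicontinuity, $F$ tends to $0$ as $t\to0$ and to $b(y)$ as $t\to1$. Also $\partial_tF\ge F/t>0$. Therefore $\Theta=(y,F)$ is the required diffeomorphism. □

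The remaining tools are needed only for Problem (1). A function $u$ is *semiconvex* if, in a chart about each point, $u+\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$. This property is independent of the chart and is preserved by finite maxima. For such a function, $u'(y;v)=\max_{\xi\in\partial u(y)}\langle\xi,v\rangle$, and

$$u(z)\ge u(y)+\langle\xi,z-y\rangle-\tfrac\kappa2|z-y|^2\qquad(\xi\in\partial u(y),\ z\text{ near }y). \tag{3}$$

**Lemma 2.6.** *Let $G:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. There are $r>1$ and a radial diffeomorphism $R:B_r\to\mathbb R^n$, equal to the identity on $B$, with the following property. If $y=R(x)$, $|y|\ge1$, and*

$$|\xi|\le G(|y|),\qquad\langle\xi,y\rangle\ge|y|/G(|y|), \tag{4}$$

*then $\langle\xi,D^2R(x)(v,v)\rangle\ge0$ for all $v$. If in addition $|y|\ge3/2$, this quantity is at least $G(|y|)\,|DR(x)v|^2$.*

*Proof.* Write $\lambda=G(2a)$ for $a\ge1$. Choose a smooth positive function $P$ on $(1,\infty)$, equal to $(a-1)\log^2(a-1)$ near $1$, such that $\int_1^\infty da/P\le1/4$ and

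$$P'\ge2\lambda^4\quad(a>1),\qquad P\ge4\lambda^2a^2,\quad P'\ge2\lambda^4+4\lambda^2P\quad(a\ge6/5). \tag{5}$$

This is possible because, near $1$, the derivative $P'$ tends to infinity and $1/P$ is integrable. Afterwards it suffices to make $\log P$ grow fast enough.

Define $a(q)=1$ for $q\le1/2$, and by $q-\frac12=\int_1^{a(q)}da/P$ for larger $q$. Just to the right of $1/2$ we have $a=1+e^{-1/(q-1/2)}$, so $a$ is smooth. It increases to infinity at $q=r^2/2$, where $1<r<5/4$. Put $R(x)=a(|x|^2/2)\,x$.

At $|x|=1$ we have $D^2R=0$. For $|x|>1$ and $s=\langle x,v\rangle$,

$$DR\,v=av+Psx,\qquad D^2R(v,v)=P(P's^2+|v|^2)\,x+2Psv.$$

By (4), $\langle\xi,x\rangle\ge1/\lambda$ and $|\xi|\le\lambda$. Since $2\lambda|s||v|\le|v|^2/(2\lambda)+2\lambda^3s^2$, we obtain

$$\langle\xi,D^2R(v,v)\rangle\ge\frac P{2\lambda}|v|^2+\frac P\lambda(P'-2\lambda^4)s^2\ge0.$$

If $|y|\ge3/2$, then $a\ge6/5$. By (5), the middle expression is then at least $\lambda(2a^2|v|^2+4P^2s^2)\ge\lambda|DR\,v|^2$. □

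Recall that a continuous function on an open subset of $\mathbb R^n$ is locally convex if, at each point, it is touched from below by a $C^2$ function whose Hessian at that point is positive semidefinite. We also use the following classical result; see [3].

**Theorem 2.7** (Tietze–Nakajima). *A closed, connected and locally convex subset of $\mathbb R^n$ is convex.*

## 3. Main results

For a Morse function on a compact manifold, the basins of the gradient flow are cells whose union has full measure. For a general function, a minimizer may have no such basin, and there may be no minimizer at all. We shall therefore construct a descent field whose basins are cells, and then apply Lemma 2.5.

**Theorem 3.1** (**Min–max formula for convex charts**). *Let $\Omega\subset M$ be nonempty and open. Let $f:\Omega\to\mathbb R$ be locally Lipschitz, bounded below and without critical points, and put $\nu=\nu(f,\Omega)$.*

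*(a) If $l$ convex pieces contained in $\Omega$ have dense union in $\Omega$, then $l\ge\nu$.*

*(b) If $\nu<\infty$, there are $\nu$ convex charts with disjoint images in $\Omega$ that cover $\Omega$ up to a null set. They are $C^r$ diffeomorphisms if $f$ is $C^r$, $1\le r\le\infty$.*

In case (b), $\inf_\Omega f$ is thus the least of the infima of $\nu$ smooth strongly convex functions on the unit ball.

*Proof.* By Lemma 2.3, we may assume that $f$ is smooth.

(a) Let $c$ join $x$ to $x'$ with $f\circ c$ convex. Then $f\circ c$ strictly decreases, is constant on some $[t_1,t_2]$, and then strictly increases; any of these parts may be trivial. By Lemma 2.4, the nonempty set $D(c(t_1))=D(c(t_2))$ lies in $D(x)\cap D(x')$. Hence a convex piece meets at most one member of a disjoint family $D(x_1),\dots,D(x_k)$. Each member is open and nonempty, so it meets one of the $l$ pieces. Thus $l\ge k$.

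(b) *Step 1: the initial cells.* Choose pairwise disjoint sets $D_i=D(x_i)$, $1\le i\le\nu$. By maximality, every $D(x)$ meets some $D_i$. Also $D(x)\cap D(x')\neq\emptyset$ for $x,x'\in D_i$, since otherwise $x_i$ could be replaced by these two points.

Fix $i$ and a dense sequence $(w_j)$ in $D_i$. We can choose $z_1\succ z_2\succ\cdots$ in $D_i$ with $w_j\succ z_j$. Then $f(z_j)$ decreases to $\alpha_i=\inf_{D_i}f$. Put $2\delta_i=f(z_1)-\alpha_i$. Lemma 2.4(c) gives an arc $\gamma_i:(\alpha_i,\alpha_i+2\delta_i)\to D_i$ through $z_2,z_3,\dots$. Thicken it to an open embedding

$$\iota_i:\mathbb R^{n-1}\times(\alpha_i,\alpha_i+2\delta_i)\to D_i,\qquad\iota_i(0,s)=\gamma_i(s),\quad f(\iota_i(y,s))=s.$$

For this, choose a frame of $\ker df$ along $\gamma_i$, and apply the exponential maps of the level sets to balls of a sufficiently small radius depending smoothly on $s$. Define

$$N_i=\{\iota_i(y,s):\alpha_i<s\le\alpha_i+\delta_ie^{-|y|^2}\},\qquad\sigma_i(y)=\iota_i\big(y,\alpha_i+\delta_ie^{-|y|^2}\big).$$

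The set $N_i$ is closed in $\Omega$. Indeed, $N_i\cap\{f\ge\alpha_i+\eta\}$ is compact for every $\eta>0$. A limit point $q\in\Omega$ with $f(q)=\alpha_i$ would descend to a point $z$ with $f(z)<\alpha_i$. Openness of $\succ$ would then give $z\in D_i$, which is impossible.

Put $N=\bigcup N_i$. Every $x\in\Omega$ descends to a point of $\operatorname{int}N$. In fact, for some $i$ the open set $D(x)\cap D_i$ contains some $w_j$, and hence all $z_l$ with $l\ge j$.

Call a smooth field $X$ on $\Omega$ a *descent field* if $Xf=-1$ everywhere and $X=-\partial_s$ on each $N_i$, in the coordinates $\iota_i$. Such fields exist by a partition of unity. Let $W(X)$ be the set of points whose forward trajectory meets $N$. Such a trajectory enters $\operatorname{int}N$, so $W(X)$ is open.

A *core* of $X$ is a forward invariant set $K=N\cup L\subset W(X)$ with $L$ compact. Every compact subset of $W(X)$ lies in the compact part $L$ of some core. To see this, cover it by finitely many compact sets, each carried into $\operatorname{int}N$ in a fixed time, and take their trajectories up to those times. If a descent field $X'$ equals $X$ on a core $K$, then $K$ is also a core of $X'$.

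*Step 2: adding an arc.* Let $K$ be a core of $X$, and let $c:[a,b]\to\Omega\setminus K$ be an arc. We claim that there is a descent field $X'$, equal to $X$ on $K$, for which $c$, run backwards, is part of a trajectory in $W(X')$.

By Step 1 and Lemma 2.4(c), the arc extends downwards until it reaches $N$. Stop it just before it first meets the closed set $K$. As $K\subset W(X)$, we get an arc $c:[a',b]\to\Omega\setminus K$ with $a'<a$ and $c(a')\in W(X)$. By interpolation in a small box about $c(a')$, we may assume that $c$ coincides near $a'$ with a trajectory of $X$.

The field $-c'-X$ along $c$ is tangent to the level sets and vanishes near $a'$. Extend it to a smooth field $Y$ with $Yf=0$, supported in $\{f>a'\}\setminus K$. A trajectory of $X'=X+Y$ follows $c$ down to $c(a')$, and then follows the trajectory of $X$ to $N$. This proves the claim.

*Step 3: adding most of the measure.* Fix a finite measure $\mu$ on $\Omega$ with smooth positive density. Given a core $K$ of $X$ and $\eta>0$, we claim that there is a descent field $X'$ with

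$$X'=X\ \text{on }K,\qquad\mu(\Omega\setminus W(X'))<\eta. \tag{6}$$

Up to a null set, $\Omega\setminus K$ is a countable disjoint union of open subsets of boxes. Hence it contains finitely many disjoint compact coordinate cubes $Q_j=E_j\times[a_j,b_j]$ that leave out a set of measure less than $\eta/2$. Order them so that $a_1\le a_2\le\cdots$. Let $A_j=\{y_j\}\times[a_j,b_j]$, where $y_j$ is the center of $E_j$.

Apply Step 2 successively to $A_1,A_2,\dots$, each time adding the forward trajectory of $A_j$ to the core. This trajectory consists of $A_j$ and of points where $f<a_j$. It therefore misses all later $A_l$, and the procedure can be continued. We obtain a descent field $\tilde X$, equal to $X$ on $K$, with every $A_j$ in $W(\tilde X)$.

In $Q_j$, consider the field $\chi_j(y,s)\,(y-y_j)\cdot\partial_y$. Here $\chi_j$ has compact support in $\operatorname{int}Q_j$ and equals $1$ on a concentric compact cube $Q_j'$, chosen so that $\sum\mu(Q_j\setminus Q_j')<\eta/2$. Let $\Lambda$ be the flow of the sum of these fields at a large positive time. Then $\Lambda$ preserves $f$ and is the identity near $K$. Moreover, $\Lambda^{-1}(Q_j')$ is so close to $A_j$ that it lies in $W(\tilde X)$. The field $X'=\Lambda_*\tilde X$ satisfies

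$$W(X')=\Lambda(W(\tilde X))\supset K\cup\bigcup_jQ_j',$$

which proves (6).

*Step 4: the charts.* Start with any descent field $X_0$, and with $K_0=N$ and $L_0=\emptyset$. Step 3 gives inductively descent fields $X_j$ and cores $K_j=N\cup L_j$ such that:

- $X_j=X_{j-1}$ on $K_{j-1}$;
- $L_j$ contains a neighborhood of $L_{j-1}$, and all the points $\sigma_i(y)$ with $|y|\le j$;
- $\mu(\Omega\setminus L_j)<1/j$.

The set $U=\bigcup K_j=\bigcup\operatorname{int}K_j$ is open and has full measure. The fields $X_j|_{K_j}$ define a smooth field $X$ on $U$. Every maximal trajectory of $X$ meets $N$, and therefore passes through exactly one point $\sigma_i(y)$. Let $U_i$ be the union of the trajectories that meet $N_i$.

On the trajectory through $\sigma_i(y)$, the range of $f$ is an interval $(\alpha_i,\alpha_i+b_i(y))$. The function $b_i$ is positive, and it is lower semicontinuous because the domain of a flow is open. Let $\Psi_i(y,s)$ be the point of this trajectory at which $f=\alpha_i+s$. Since $X$ is transverse to the hypersurface $\sigma_i(\mathbb R^{n-1})$, the map $\Psi_i$ is a diffeomorphism of $\{0<s<b_i(y)\}$ onto $U_i$.

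Apply Lemma 2.5 to $b_i$, obtaining $\Theta$ and $F$. Then $\Phi_i=\Psi_i\circ\Theta$ maps $B$ diffeomorphically onto $U_i$, and $f\circ\Phi_i=\alpha_i+F$. □

For many functions, the descent number can be read from the sublevel sets. Borrowing a term from [18], we call a connected component of a set $\{f<c\}$, $c\le\infty$, a *valley*. In the next theorem, convex pieces are allowed to contain critical points.

**Theorem 3.2** (**Necessary and sufficient condition for convexity almost everywhere**). *Let $f:M\to\mathbb R$ satisfy one of the following assumptions.*

*(i) The function $f$ is smooth, has compact sublevel sets $\{f\le c\}$, and has finitely many critical values. Its critical set lies in a countable union of submanifolds of codimension at least two.*

*(ii) The manifold $M$ is a semialgebraic submanifold of a Euclidean space, and $f$ is semialgebraic, locally Lipschitz and bounded below. Its critical set lies in a semialgebraic set of dimension at most $n-2$.*

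*Then the largest number $k$ of pairwise disjoint valleys is finite. There are $k$ convex charts with disjoint images that cover $M$ up to a null set, and they are smooth diffeomorphisms if $f$ is smooth. No union of fewer than $k$ convex pieces is dense.*

*In particular, $f$ has a convex chart of full measure if and only if all its nonempty strict sublevel sets are connected.*

*Proof.* Suppose that a convex piece meets valleys $V$ and $V'$ of levels $c\ge c'$. It then contains a path from $V$ to $V'$ along which $f<c$, so $V\cap V'\neq\emptyset$. Hence a dense union of convex pieces has at least $k$ members.

Let $Z$ be the critical set in case (i). In case (ii), let $Z$ be the intersection of $M$ with the closure of the given semialgebraic set. Then $Z$ is closed and null. By transversality, it does not disconnect any connected open set. Put $\Omega=M\setminus Z$. In view of Theorem 3.1, it remains to prove that $\nu(f,\Omega)$ is finite and at most $k$.

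There are finitely many values such that, over each complementary open interval $I$, the map $f|_\Omega$ is topologically a projection $Y\times I\to I$, where $Y$ has finitely many components. This is Ehresmann's fibration theorem in case (i), and Hardt's triviality theorem [9] in case (ii). Call the components of the sets $\Omega\cap f^{-1}(I)$ *tubes*. Within a tube, every point descends to every lower point. Call a tube over $(a,b)$ *terminal* if it is a component of $\Omega\cap\{f<b\}$.

A tube $T$ over $(a,b)$ that is not terminal has a boundary point $q\in\Omega$ with $f(q)=a$. The relation $\succ$ is open, by Lemmas 2.3 and 2.4. Thus the points of $T$ near $q$ descend below the level $a$, and hence so do all points of $T$. By induction on the intervals, every point of $\Omega$ descends into a terminal tube. Consequently, $\nu(f,\Omega)$ is at most the number of terminal tubes, which is finite.

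A terminal tube $T$ over $(a,b)$ lies in a valley $V$ of level $b$. Since $V\setminus Z$ is connected, $T=V\setminus Z$. Distinct terminal tubes are disjoint and $Z$ has empty interior, so their valleys are disjoint. There are therefore at most $k$ terminal tubes. □

**Corollary 3.3.** *(a) Let $f$ be smooth with finitely many critical points on a compact manifold. The least number of convex charts covering almost all of $M$ equals the number of local minimizers.*

*(b) Let $f$ satisfy assumption (i) of Theorem 3.2. If all local minimizers are global and form a connected set, then $f$ has a smooth convex chart of full measure.*

*Proof.* By compactness of the sublevel sets, every valley contains a local minimizer. In (a), the local minimizers are isolated critical points, so they are strict and lie in disjoint small valleys. In (b), every valley contains the whole set of minimizers, so $k=1$. □

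**Example 3.4.** Let $A$ be a symmetric matrix of order $n+1$ whose eigenvalues have multiplicity at most $n-1$. Consider $f([x])=\langle Ax,x\rangle/|x|^2$ on $\mathbb{RP}^n$. Its critical points form the projectivized eigenspaces, and its local minimizers form the lowest of these; see [1]. Being nonconstant on a compact connected manifold, $f$ is not geodesically convex for any metric on $\mathbb{RP}^n$. Nevertheless, by Corollary 3.3(b), it is strongly convex in a smooth chart of full measure.

**Remark 3.5.** The codimension assumption in Theorem 3.2 cannot be dropped. The function $x^2y^2$ on $\mathbb R^2$ has connected strict sublevel sets. A strongly convex function has at most one minimizer, so the image of a convex chart contains at most one point of the axes. It remains connected after that point is removed, and therefore cannot be dense.

Nor can one require the charts to be globally Lipschitz, as is assumed for the complexity bounds in [7]. Suppose that $f$ is $C^1$ and has an $L$-Lipschitz convex chart with dense image. Convexity on $B$ gives $f-\inf f\le2L\|\operatorname{grad}f\|$ on the image, and hence on $M$. This excludes saddle points.

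We now turn to Problem (1), and ask for a smooth chart that contains every feasible point. We make the following assumptions, where $g=\max_ig_i$.

**(A)** The functions $f$ and $g_i$ are semiconvex. The set $C$ is nonempty and connected, and the sets $\{x\in C:f(x)\le c\}$ are compact. Moreover, $0\notin\partial g(x)$ whenever $g(x)=0$.

For smooth data, the last condition is the Mangasarian–Fromovitz constraint qualification. Smooth equality constraints with independent gradients can be absorbed into $M$. A point $x\in C$ is a *KKT point* if

$$0\in\partial f(x)+\sum_ir_i\partial g_i(x),\qquad r_i\ge0,\quad r_ig_i(x)=0.$$

Equivalently, $0\in\partial f(x)+r\,\partial g(x)$ with $r\ge0$ and $rg(x)=0$. A *convex model* is a smooth diffeomorphism $\Phi$ of a Euclidean open ball onto an open subset of $M$ such that $\Phi^{-1}(C)$ is convex and $f\circ\Phi$ is convex on it.

**Theorem 3.6** (**Local-to-global principle for hidden convexity**). *Under (A), the following are equivalent.*

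*(a) Every KKT point is a strict local minimizer of (1) and lies in the image of some convex model.*

*(b) Problem (1) has a unique solution, and the image of a single convex model contains $C$.*

*Proof.* Work first in a convex model, and let $x$ be a KKT point, with $\xi\in\partial f(x)$, $\zeta\in\partial g(x)$ and $\xi+r\zeta=0$. For every feasible $z$ in the model,

$$f(z)-f(x)\ge\langle\xi,z-x\rangle=-r\langle\zeta,z-x\rangle\ge-r\,g'(x;z-x)\ge0. \tag{7}$$

This proves that (b) implies (a).

Assume (a). By (7), the KKT points are isolated. Call $v\in T_xM$, $x\in C$, *admissible* if $f'(x;v)<0$ and, when $g(x)=0$, also $g'(x;v)<0$. By separation and (A), an admissible vector exists exactly when $x$ is not a KKT point. Admissibility is an open condition and is convex in $v$. In particular, the set of KKT points is closed.

Let $p$ be a KKT point. By (A), there are points with $g<0$ arbitrarily close to $p$. We recenter a small convex model at such a point and rescale it. As $p$ is a strict local minimizer, we obtain a convex model $\psi_p:B_3\to M$ with $p\in\psi_p(B_1)$, in whose coordinates

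$$g(0)<0,\qquad f(y)>f(0)\quad\text{for }y\in C,\ |y|\ge1.$$

We may take the images of the $\psi_p$ to be disjoint and locally finite.

For $y\in C$ with $1\le|y|<3$, the vector $-y$ is admissible. Indeed, $f'(y;-y)\le f(0)-f(y)<0$. If $g(y)=0$ and $\zeta\in\partial g(y)$, then $\langle\zeta,z-y\rangle\le0$ for all $z$ near $0$. As $\zeta\neq0$, this gives $\langle\zeta,y\rangle>0$. A partition of unity now yields a smooth field $X$ on $M$ that equals $-y$ on each $\psi_p(\overline B_2)$ and is admissible on $C\setminus\bigcup_p\psi_p(B_1)$.

Forward trajectories of $X$ do not leave $C$. Each of them enters some $\psi_p(B_1)$ and stays there. Otherwise it would remain in a compact set on which $f$ decreases at a uniform rate. The sets of points attracted to the different $\psi_p(B_1)$ are disjoint and open in $C$. Since $C$ is connected, there is only one KKT point $p$, and it is the unique solution.

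Multiply $X$ by a positive function, equal to $1$ on $\psi_p(\overline B_2)$, so that its flow $\phi_t$ is complete. The formula

$$\Psi(y)=\phi_{-t}\big(\psi_p(e^{-t}y)\big),\qquad t\text{ large},$$

defines a diffeomorphism of $\mathbb R^n$ onto an open set containing $C$. It agrees with $\psi_p$ on $\overline B_2$. We use $\Psi$ as coordinates from now on. Then $X=-y$ everywhere, so $C$ is star-shaped about $0$.

Let $\rho$ be the gauge function of the convex body $C\cap\overline B_2$. The inequality $\langle\xi,y\rangle>0$ holds for all $\xi\in\partial u(y)$ in each of the following cases:

- $u=f$, and $y\in C$ with $|y|\ge1$;
- $u=g$, and $y$ lies in a suitable closed neighborhood $E\subset\{|y|\ge3/2\}$ of $\{g=0,\ |y|\ge2\}$;
- $u=\rho$, and $|y|\ge1$.

By upper semicontinuity and compactness, there is a function $G$ as in Lemma 2.6 for which (4) holds in all three cases, and (3) holds with $\kappa=G(|y|)$. For $u=\rho$, and for $u=f$ at points of $B_2\cap\operatorname{int}C$, we may take $\kappa=0$.

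Let $R$ be given by Lemma 2.6. By (3), the function $u\circ R$ is touched from below at $x=R^{-1}(y)$ by

$$z\mapsto u(y)+\langle\xi,R(z)-y\rangle-\tfrac\kappa2|R(z)-y|^2.$$

The Hessian of this function at $x$ is $\langle\xi,D^2R(v,v)\rangle-\kappa|DR\,v|^2$. By Lemma 2.6, it is nonnegative when $\kappa=0$ or $|y|\ge3/2$. Since $R$ is the identity on $B$, we conclude that $\rho\circ R$ is convex, that $g\circ R$ is locally convex on $R^{-1}(\operatorname{int}E)$, and that $f\circ R$ is locally convex on $R^{-1}(\operatorname{int}C)$.

Near each of its boundary points in $B_r$, the set $C'=R^{-1}(C)$ is given either by $\rho\circ R\le1$, or by $g\circ R\le0$ within $R^{-1}(\operatorname{int}E)$. It is therefore locally convex. For $r'<r$, the set $C'\cap\overline B_{r'}$ is compact, star-shaped and locally convex, hence convex by Theorem 2.7. Thus $C'$ is convex. The function $f\circ R$ is convex on the nonempty interior of $C'$, and by continuity on $C'$. So $\Psi\circ R$ is the required model. □

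**Example 3.7.** The function $f=x^4+y^4+30x^2y^2$ on $\mathbb R^2$ has only one critical point, a strict minimizer. It has a convex chart of full measure by Theorem 3.2, but no convex model contains the origin. Indeed, suppose that $\Phi(0)=0$ and that $f\circ\Phi$ is convex near $0$. Then

$$f(D\Phi(0)z)=\lim_{t\to0}t^{-4}f(\Phi(tz))$$

would be convex in $z$. However, $f(1,0)=f(0,1)=1$ and $f(\frac12,\frac12)=2$. Thus the local models in Theorem 3.6(a) must be assumed.

For smooth data, the usual second order conditions provide these models. Call a solution $p$ *nondegenerate* if the gradients of the active constraints are linearly independent, and the Hessian of the Lagrangian $f+\sum r_ig_i$ is positive definite on the common kernel of those $dg_i(p)$ for which $r_i>0$.

**Corollary 3.8** (**Converse of the sufficiency of the multiplier rule**). *Assume (A), that the data are smooth, and that every solution of (1) is nondegenerate. The following are equivalent.*

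*(a) Every KKT point is a global solution.*

*(b) For some Riemannian metric on a neighborhood of $C$, any two points of $C$ are joined by a geodesic in $C$ along which $f$ is convex.*

*(c) The image of a single convex model contains $C$.*

*Proof.* Transporting the Euclidean metric shows that (c) implies (b). Computation (7), with $z-x$ replaced by the initial velocity of a geodesic from $x$ to $z$, shows that (b) implies (a).

Assume (a), and let $p$ be a KKT point. Choose coordinates $(s,w)$ centered at $p$, with $s_i=-g_i$ for the active constraints. Then $df(p)=\sum r_i\,ds_i$, and the coordinate Hessian of $f$ at $p$ equals that of the Lagrangian. The substitution $s_i=\tau_i+t\tau_i^2$ preserves the feasible set $\{s\ge0\}$ near $p$, and adds $2t\sum r_i\,d\tau_i^2$ to this Hessian. By nondegeneracy, the sum is positive definite for large $t$. Hence $p$ is a strict local minimizer and lies in the image of a convex model. Theorem 3.6 gives (c). □

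## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre, Optimization Algorithms on Matrix Manifolds, Princeton University Press, 2008.

[2] M. Avriel, I. Zang, Generalized arcwise-connected functions and characterizations of local-global minimum properties, J. Optim. Theory Appl., **32** (1980), 407–425.

[3] C. Bjorndahl, Y. Karshon, Revisiting Tietze–Nakajima: local and global convexity for maps, Canad. J. Math., **62** (2010), 975–993.

[4] N. Boumal, C. Criscitiello, Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.

[5] F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[6] P. H. Doyle, J. G. Hocking, A decomposition theorem for n-dimensional manifolds, Proc. Amer. Math. Soc., **13** (1962), 469–471.

[7] I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

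[8] L. Grüne, E. D. Sontag, F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes, Systems Control Lett., **38** (1999), 127–134.

[9] R. M. Hardt, Semi-algebraic local-triviality in semi-algebraic mappings, Amer. J. Math., **102** (1980), 291–302.

[10] J.-B. Hiriart-Urruty, Y. S. Ledyaev, A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, J. Convex Anal., **3** (1996), 55–61.

[11] S. Hosseini, Optimality conditions for global minima of nonconvex functions on Riemannian manifolds, preprint, Seminar for Applied Mathematics, ETH Zürich.

[12] S. Hosseini, M. R. Pouryayevali, Generalized gradients and characterization of epi-Lipschitz sets in Riemannian manifolds, Nonlinear Anal., **74** (2011), 3884–3895.

[13] M. D. Kvalheim, E. D. Sontag, Global linearization of asymptotically stable systems without hyperbolicity, Systems Control Lett., 2025.

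[14] D. H. Martin, The essence of invexity, J. Optim. Theory Appl., **47** (1985), 65–76.

[15] T. Rapcsák, T. Csendes, Nonlinear coordinate transformations for unconstrained optimization II. Theoretical background, J. Global Optim., **3** (1993), 359–375.

[16] E. D. Sontag, Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins, arXiv:2608.08849, 2026.

[17] C. Udriste, Convex Functions and Optimization Methods on Riemannian Manifolds, Kluwer, Dordrecht, 1994.

[18] L. Venturi, A. S. Bandeira, J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, J. Mach. Learn. Res., **20** (2019), No. 133.

[19] Y. Wang, K. Ye, The sparseness of g-convex functions, arXiv:2409.14434, 2024.

[20] F. W. Wilson, Smoothing derivatives of functions and applications, Trans. Amer. Math. Soc., **139** (1969), 413–428.
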